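# Sharp Minimax Risk for Functional Regression with Measurement Errors under a Student Design and Its Implication for the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract**—In additive regression on the Fourier coefficients of a trajectory observed in white noise, the $j$th rescaled coefficient carries a normal error with standard deviation $\nu j^\beta$. If the coefficients are independent Student variables, a lower bound of Efromovich allows only $o([\ln n]^{1/(2\beta)})$ components to be estimated consistently. We keep the Student marginals and the zero correlations, but let the trajectory be a Student process with a known law and more than four degrees of freedom. For bounded components of Sobolev smoothness $\alpha$ in a neighborhood of the estimation interval, the minimax MISE of the $j$th component is then asymptotic to an explicit constant times $[\ln(n/j^{4\beta})]^{-3\alpha/2}$ as $j\to\infty$ and $n/j^{4\beta}\to\infty$. Thus polynomially many components can be estimated faster than the classical univariate rate $[\ln n]^{-\alpha}$. The threshold $j=o(n^{1/(4\beta)})$ cannot be exceeded by any design whose rescaled coefficients are conditionally i.i.d. and symmetric with a finite fourth moment.

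**Keywords:** additive model, elliptical process, measurement error, MISE, sharp minimax

## 1. INTRODUCTION

Suppose that a response $Y$ depends on a random trajectory $X(t)=\sum_{j\ge1}j^{-\beta}X_je_j(t)$, where $\{e_j\}$ is a known orthonormal basis on $[0,1]$ and $\beta>1/2$. The trajectory is observed in white noise of known level $\nu>0$. In terms of rescaled coefficients, the data are a sample of size $n$ from $(\mathbf Z,Y)$, where $\mathbf Z=(Z_1,Z_2,\ldots)$ and

$$Z_j=X_j+\sigma_j\eta_j,\qquad \sigma_j:=\nu j^\beta. \tag{1}$$

The $\eta_j$ are i.i.d. standard normal and independent of $(\mathbf X,Y)$, where $\mathbf X=(X_1,X_2,\ldots)$. The law of $\mathbf X$ is called the design and is assumed known. The regression is additive,

$$\mathbb E\{Y|\mathbf X\}=g_0+g_1(X_1)+\dots+g_p(X_p). \tag{2}$$

Fix an integer $\alpha\ge1$ and positive numbers $Q$, $M$ and $b<b_0$. Let $\mathcal G_p$ be the class of conditional laws of $Y$ given $\mathbf X$ that satisfy (2), $\mathbb E\{Y^2|\mathbf X\}\le M^2$, and

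$$\int_{-b}^b g_j\,dx=0\ \ (j\ge1),\qquad \sum_{j=1}^p\|g_j\|_\infty\le M,\qquad \sum_{j=1}^p\int_{-b_0}^{b_0}[g_j^{(\alpha)}]^2dx\le Q. \tag{3}$$

We study the minimax mean integrated squared error (MISE) of one component and of all components,

$$R_n(j,p):=\inf_{\tilde g_j}\sup_{\mathcal G_p}\mathbb E\int_{-b}^b(\tilde g_j-g_j)^2dx,\qquad R_n^*(p):=\inf_{\tilde g_1,\ldots,\tilde g_p}\sup_{\mathcal G_p}\sum_{j=1}^p\mathbb E\int_{-b}^b(\tilde g_j-g_j)^2dx. \tag{4}$$

Smoothness is imposed on an interval larger than $[-b,b]$ in order to exclude boundary effects.

For a single predictor with a normal error, Fan and Truong [8] found the optimal rate $[\ln n]^{-\alpha}$. Efromovich [6] let the error variance grow. For the $j$th component in (2), with $j^{2\beta}=o(\ln n)$, he obtained the lower bound

$$Q(\nu j^\beta)^{2\alpha}[\ln n]^{-\alpha}(1+o(1)). \tag{5}$$

He deduced that consistency requires $p=o([\ln n]^{1/(2\beta)})$, and called the factor $j^{2\alpha\beta}$ a curse of dimensionality in ill-posedness.

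The proof of (5) works for any smooth marginal density with a polynomial lower bound on its tails, a Student density in particular. It is written for $b_0=b$, but with a Student density its two hypotheses are smooth on the whole line, so passing to (3) changes only a constant factor. The proof treats $(Z_j,Y)$ as a univariate regression. This loses nothing when the $X_j$ are independent, as in the functional additive model of [13].

The aim of this paper is to find how far these conclusions can be improved when the coefficients are uncorrelated but dependent. We consider the *elliptical designs* (see [2])

$$X_j=V^{1/2}\xi_j, \tag{6}$$

where the $\xi_j$ are i.i.d. standard normal and $V>0$ is independent of them. The *Student design* is the case where $m/V$ is chi-squared with $m>4$ degrees of freedom; $m$ need not be an integer. Its marginals and covariances are those of independent Student coefficients. Nevertheless, the factor $j^{2\alpha\beta}$ disappears, the exponent $\alpha$ becomes $3\alpha/2$, and the number of estimable components becomes a power of $n$. This does not contradict (5), which is a bound for the worst design.

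The idea that other covariates can act as instruments for a mismeasured one is known. Ben-Moshe, D'Haultfœuille and Lewbel [1] use it to identify additive models, and Lewbel [11] exploits heteroscedasticity in linear models. Rates for additive models with a fixed number of covariates and measurement errors are given in [5, 10]. Upper bounds for Banach-valued predictors with an unknown design are given in [9]; for finite-dimensional projections they have the classical order. Sharp constants were obtained from two hypotheses in [4] and [6], and we use that device too. The exponent, the constant and the thresholds found below appear to be new.

Section 2 contains the sharp lower bound and an estimator that attains it. Section 3 determines the number of estimable components. Proofs are in Section 4 and conclusions in Section 5.

## 2. SHARP LOWER BOUND

The indexes $j=j_n\le p=p_n$ may depend on $n$, and all other parameters are fixed. Set

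$$N:=\frac{n}{j^{4\beta}},\qquad P:=\frac{3\pi\nu\,(m+b^2)}{\sqrt2\,\big(\sqrt{m+b^2}+\sqrt m\,\big)}. \tag{7}$$

**Theorem 1.** *Consider the Student design with $m>4$. If $j\to\infty$ and $N\to\infty$, then*

$$R_n(j,p)\ge QP^\alpha[\ln N]^{-3\alpha/2}(1+o(1)). \tag{8}$$

The estimators in (8) may use the whole sequence $\mathbf Z$. The next result shows that the bound is sharp, and that the single coefficient $Z_1$ is enough as an instrument.

Fix $b_1\in(b,b_0)$. Let $\{\varphi_s\}$ be the orthonormal trigonometric basis on $[-b_1,b_1]$, and let $\omega_s\ge0$ be the frequency of $\varphi_s$. Put $k(s)=1$ for the sines and $k(s)=2$ otherwise. For $j\ge2$ and an integer $K\ge1$, set

$$S_{j1}:=Z_j,\qquad S_{j2}:=Z_j^2-\sigma_j^2-K^{-1}\sum_{l=2}^{K+1}(Z_l^2-\sigma_l^2). \tag{9}$$

Let $\hat\theta_{js}$ be the sample mean of

$$YS_{j,k(s)}\chi_s(Z_1),\qquad \chi_s(z):=\sum_l a_{sl}\,e^{\nu^2t_l^2/2}\cos(t_lz). \tag{10}$$

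The estimator $\hat g_j$ is $\sum_{\omega_s\le J}\hat\theta_{js}\varphi_s$ minus the average of this sum over $[-b,b]$.

**Theorem 2.** *Consider the Student design with $m>4$, and let $j\ge2$ and $N\to\infty$. For every $P'>P$ one can choose $b_1,J,K,t_l,a_{sl}$, not depending on $(\alpha,Q,M,p)$, so that*

$$\sup_{\mathcal G_p}\mathbb E\int_{-b}^b(\hat g_j-g_j)^2dx\le Q(P')^\alpha[\ln N]^{-3\alpha/2}(1+o(1)). \tag{11}$$

*Hence, under the assumptions of Theorem 1, (8) holds with equality.*

If $j\to\infty$ and $j=n^{o(1)}$, the minimax MISE is asymptotic to $QP^\alpha[\ln n]^{-3\alpha/2}$, which involves neither $j$ nor $\beta$. If $j\sim n^\lambda$ with $0<\lambda<1/(4\beta)$, it is larger only by the factor $(1-4\beta\lambda)^{-3\alpha/2}$.

The exponent has the following informal explanation. The coefficient $Z_1$ can be deconvolved up to frequency $T\asymp[\ln n]^{1/2}$. Frequency $t$ tests $g_j$, in effect, against $\exp(-t\sqrt{m+x^2})$. The noise level allows about $T^2$ such exponentials to be combined, and together they resolve oscillations of frequency $(\sum t_l)^{1/2}\asymp T^{3/2}$.

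## 3. APPLICATION TO THE DIMENSIONALITY OF FUNCTIONAL REGRESSION

Could another form of dependence give still more estimable components? Call a design *symmetric* if, given a random probability law $F$ that is symmetric about zero, the $X_j$ are i.i.d. with law $F$. Designs with i.i.d. symmetric coefficients are of this kind, and so are all designs (6).

**Theorem 3.** *For every symmetric design with $\mathbb EX_1^4<\infty$ there is $c>0$ such that, for all $n\ge1$ and $2\le j\le p$,*

$$R_n(j,p)\ge c\min\Big(1,\frac{j^{4\beta}}n\Big),\qquad R_n^*(p)\ge c\min\Big(1,\frac{p^{4\beta}\ln p}n\Big). \tag{12}$$

The limits on $j$ and $p$ implied by (12) are reached by a large class of elliptical designs.

**Theorem 4.** *Consider a design (6) such that $\mathbb EV^2<\infty$ and the support of $V$ has an accumulation point in $(0,\infty)$. Then*

$$R_n(j,p)\to0\iff j=o\big(n^{1/(4\beta)}\big),\qquad R_n^*(p)\to0\iff p=o\big([n/\ln n]^{1/(4\beta)}\big). \tag{13}$$

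*For the Student design with $m>4$, if $p\to\infty$ and $p\le n^\lambda$ for some $\lambda<1/(4\beta)$, then $R_n^*(p)\asymp[\ln n]^{-3\alpha/2}$.*

Two comments are in order. First, (13) does not require heavy tails. It holds when $V$ is uniform on an arbitrarily short fixed interval, although a Gaussian trajectory itself is excluded. Second, under the Student design the total error of polynomially many components is of smaller order than the error of one component under independence.

## 4. PROOFS

Below $C$ and $c$ are generic positive constants, $\phi_v$ is the centered normal density with variance $v$, and $y_-:=\max(-y,0)$. For a parameter $T\to\infty$ set

$$r(x):=\sqrt{m+x^2},\quad \rho(x):=r(x)-\sqrt m,\quad \tau(x):=\frac{x}{(r(x)+\sqrt m)^{1/2}},\quad \kappa^2:=\frac{16\nu^2T^3}{3\pi}. \tag{14}$$

Then $\tau^2=\rho$, and $\tau'=(r+\sqrt m)^{1/2}/(2r)$ is positive and decreasing in $|x|$. Also,

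$$[\kappa\tau'(b)]^{-2}=P[\ln N]^{-3/2}\qquad\text{if } 2\nu^2T^2=\ln N. \tag{15}$$

For the Student design $\mathbb EV^2<\infty$, and the density $f^V$ of $V$ satisfies

$$f^V(v)\phi_v(x)=Cv^{-(m+3)/2}e^{-r^2(x)/(2v)}. \tag{16}$$

**Proof of Theorem 1.** *Step 1: two hypotheses.* Let $\Delta=\Delta(\mathbf X)$ be additive with $|\Delta|\le M/2$. Let $Y$ take the values $\pm M$, with $\mathbb E\{Y|\mathbf X\}=\Delta$. The law of $(\mathbf Z,Y)$ has density $1+M^{-2}Y\,\mathbb E\{\Delta|\mathbf Z\}$ with respect to its law for $\Delta=0$. The chi-squared divergence between the two laws is therefore $M^{-2}D(\Delta)$, where

$$D(\Delta):=\mathbb E\big(\mathbb E\{\Delta|\mathbf Z\}\big)^2. \tag{17}$$

Fix a small $\epsilon>0$. We shall construct even functions $g=g_T$, bounded uniformly in $T$, with two properties as $j,T\to\infty$. First, for $\Delta_l:=g(X_j)-g(X_l)$,

$$\max_{j/2\le l<j}D(\Delta_l)\le\sigma_j^{-4}\exp\{-2(\nu^2-\epsilon)T^2+o(T^2)\}. \tag{18}$$

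Second, if $\bar g$ is the average of $g$ over $[-b,b]$ and $I_T:=\int_{-b_0}^{b_0}[g^{(\alpha)}]^2dx$, then

$$I_T\to\infty,\qquad \liminf\ \frac{[\kappa\tau'(b)]^{2\alpha}}{I_T}\int_{-b}^b(g-\bar g)^2dx\ge1-\epsilon. \tag{19}$$

Suppose this is done. Define $T$ by $2(\nu^2-2\epsilon)T^2=\ln N$. Let $\bar\Delta$ be the mean of the $K=\lfloor j/2\rfloor$ functions $\Delta_l$ in (18), and consider the hypotheses $\Delta=\pm\lambda_n\bar\Delta$, where $\lambda_n^2(1+1/K)I_T=Q$. Their $j$th components are $\pm\lambda_n(g-\bar g)$. Since $\lambda_n\to0$, both hypotheses belong to $\mathcal G_p$ for large $n$.

By (18) and convexity, $nD(\lambda_n\bar\Delta)\to0$. Hence the laws $\mathbb P_\pm$ of the sample satisfy $\int\min(d\mathbb P_+,d\mathbb P_-)\to1$. By the parallelogram identity, the mean of the two risks of any estimator is at least

$$\lambda_n^2\int_{-b}^b(g-\bar g)^2dx\,\int\min(d\mathbb P_+,d\mathbb P_-).$$

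Now (19), (15) and $\epsilon\to0$ give (8).

*Step 2: a formula for $D(\Delta_l)$.* Write $\sigma:=\sigma_l$, so that $\sigma\le\sigma_j\le2^\beta\sigma$. By martingale convergence we may replace $\mathbf Z$ by a finite initial segment containing $Z_j$, provided the bounds do not depend on its length. Put

$$q_k(v):=\phi_{v+\sigma_k^2}(z_k),\qquad \psi_k(x):=\tfrac12\big[\phi_{\sigma_k^2}(z_k-x)+\phi_{\sigma_k^2}(z_k+x)\big],$$

$$\Psi(v,x):=\big[(\psi_j(x)-q_j(v))\,q_l(v)-q_j(v)\,(\psi_l(x)-q_l(v))\big]\prod_{k\ne j,l}q_k(v).$$

For each $\mathbf z$, the function $\Psi$ is analytic in $\operatorname{Re}v>-\nu^2$, and even and entire in $x$.

Let $q(u):=\prod_kq_k(u)$, so that $\mathbf Z$ has density $f^{\mathbf Z}=\int q(u)f^V(u)du$. For a function $S$ of $\mathbf z$, write $\|S\|^2:=\int|S|^2/f^{\mathbf Z}$ and $\|S\|_u^2:=\int|S|^2/q(u)$. We use the latter notation for a single coordinate as well. Since $g$ is even, (16) gives

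$$D^{1/2}(\Delta_l)=C\,\Big\|\int_0^\infty\!\!\int g(x)\,v^{-(m+3)/2}e^{-r^2(x)/(2v)}\Psi(v,x)\,dx\,dv\Big\|. \tag{20}$$

Let $u\ge0$, $|v-u|<u+\sigma_k^2$, $x\in\mathbb C$ and $d_k:=\sigma_k^2(2u+\sigma_k^2)$. Gaussian integration yields

$$\|q_k(v)\|_u^2=\Big[1-\frac{|v-u|^2}{(u+\sigma_k^2)^2}\Big]^{-1/2},\qquad \|\psi_k(x)\|_u^2=\Big[1+\frac{u^2}{d_k}\Big]^{1/2}e^{-u\operatorname{Re}(x^2)/d_k}\cosh\frac{(u+\sigma_k^2)|x|^2}{d_k}. \tag{21}$$

Both functions integrate to one, so their squared distances from $q_k(u)$ equal these expressions minus one. With $y=|x|^2/\sigma_k^2$, the three factors in the second formula are at most $1+u^2/\sigma_k^4$, $\exp\{y\min(1/2,u/\sigma_k^2)\}$ and $\cosh y$. Thus $\|\psi_k(x)-q_k(u)\|_u\le(u/\sigma_k^2+y)e^y$. For real $v>0$ this gives

$$\|\Psi(v,x)\|_v\le C\sigma^{-2}(1+v+|x|^2)e^{|x|^2/\sigma^2}. \tag{22}$$

Now let $\mathcal K$ be a compact subset of $\{\operatorname{Re}v>-\nu^2\}$. It lies in the disc $|v-u|<u+\nu^2$ for all $u\ge u_0$, if $u_0$ is large. Since $\sum\sigma_k^{-4}<\infty$, the product $\prod_k\|q_k(v)\|_u$ is bounded for $v\in\mathcal K$ and $u\in[u_0,u_0+1]$. By Jensen's inequality, $\|S\|^2\le C\int_{u_0}^{u_0+1}\|S\|_u^2du$. Together with (21), these facts give

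$$\|\Psi(v,x)\|\le C_{\mathcal K}\,\sigma^{-2}(1+|x|^2)e^{|x|^2/\sigma^2},\qquad v\in\mathcal K. \tag{23}$$

*Step 3: an entire function.* Let $\gamma\in[0,1)$ be the fractional part of $m/2$, and put $a:=(m+1)/2-\gamma$. Then $2a$ is an odd integer. Let $h$ be a bounded even function with compact support, to be chosen in Step 4. If $\gamma=0$, set $g:=h$. Otherwise, with $c_0:=1/(2\nu^2)$, set

$$g(x):=\frac{|x|}{\Gamma(\gamma)}\int_0^{x^2/2}u^{\gamma-1}e^{-c_0u}\,\frac{h(\sqrt{x^2-2u})}{\sqrt{x^2-2u}}\,du. \tag{24}$$

For a bounded even $\Phi$, Fubini's theorem gives

$$\int g\Phi\,dx=\int h(x)\,\frac1{\Gamma(\gamma)}\int_0^\infty u^{\gamma-1}e^{-c_0u}\,\Phi(\sqrt{x^2+2u})\,du\,dx.$$

Let $G$ be a gamma variable with shape $\gamma$ and unit scale, with $G=0$ if $\gamma=0$. Then (20) becomes

$$D^{1/2}(\Delta_l)=C\,\Big\|\int h(x)U(r(x))dx\Big\|,\qquad U(r):=\int_0^\infty v^{-a-1}e^{-r^2/(2v)}\tilde\Psi(v,r)\,dv, \tag{25}$$

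where

$$\tilde\Psi(v,r):=(1+c_0v)^{-\gamma}\,\mathbb E\,\Psi\Big(v,\big[r^2-m+2Gv/(1+c_0v)\big]^{1/2}\Big).$$

For $\operatorname{Re}v>-\nu^2$ we have $\operatorname{Re}(1+c_0v)>1/2$ and $|v/(1+c_0v)|\le2\nu^2$. So, for large $j$, the function $\tilde\Psi$ is analytic in this half-plane and entire in $r$. Moreover, $(1+v)^\gamma\tilde\Psi$ obeys (22) and $\tilde\Psi$ obeys (23), with $r$ in place of $x$.

We claim that $\mathcal U(r):=r^{2a}U(r)$ extends to an entire function for each $\mathbf z$. For $r=|r|e^{i\theta}$, integrate in (25) along the following path. It leaves $0$ along the ray $\arg v=2\theta$, returns to argument $0$ along the circle $|v|=\nu^2/2$, and then follows the real axis. By Cauchy's theorem this continues $U$ analytically in $\ln r$.

Increasing $\theta$ by $2\pi$ leaves the integral over the ray unchanged and adds two full turns around the circle. The two turns cancel, because $v^{-a-1}$ changes sign after one turn. Hence $U$ is single-valued on $\mathbb C\setminus\{0\}$. It is $O(|r|^{-2a})$ near zero, which proves the claim.

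Next we show that, for each fixed $C_1$ and uniformly in $|r|\le C_1T$,

$$\|\mathcal U(r)\|\le\sigma^{-2}\exp\Big\{\frac{(\operatorname{Re}r)_-^2}{2\nu^2}+o(T^2)\Big\}. \tag{26}$$

For a small $\delta>0$, replace the circle by the boundary of

$$\mathcal K=\{\operatorname{Re}v\ge-(1-\delta)\nu^2,\ |v|\le1/\delta\}.$$

Take $|\theta|\le\pi$. If $|\theta|\le\pi/2$, also turn the ray to $\arg v=(1+\delta')\theta$, where $\delta'>0$ is so small that the path misses the vertical side of $\mathcal K$. The path has three kinds of pieces.

(i) On the ray, $\operatorname{Re}(r^2/v)\ge c|r|^2/|v|$. So the integral of $|r^{2a}v^{-a-1}e^{-r^2/(2v)}|$ over the ray is bounded.

(ii) On the vertical side, which is used only if $\operatorname{Re}r<0$, the point $1/v$ lies on the circle with diameter $[-1/((1-\delta)\nu^2),0]$. Hence

$$-\operatorname{Re}\frac{r^2}{2v}\le\frac{\operatorname{Re}(r^2)+|r|^2}{4(1-\delta)\nu^2}=\frac{(\operatorname{Re}r)^2}{2(1-\delta)\nu^2}.$$

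(iii) On the rest of the path, $|v|\ge1/\delta$ and $|e^{-r^2/(2v)}|\le e^{\delta|r|^2}$.

On the part of the path in $\mathcal K$, apply (23). On $[1/\delta,\infty)$ we have $v^{-a-1}\le Cv^\gamma f^V(v)$. There apply (22), $\mathbb EV^2<\infty$, and the Cauchy–Schwarz inequality in the form

$$\Big\|\int S(v)f^V(v)dv\Big\|^2\le\int\|S(v)\|_v^2f^V(v)dv.$$

The result is

$$\|\mathcal U(r)\|\le C_\delta\,\sigma^{-2}(1+|r|)^{2a+2}\exp\Big\{\frac{(\operatorname{Re}r)_-^2}{2(1-\delta)\nu^2}+(\delta+\sigma^{-2})|r|^2\Big\}.$$

Since $\delta$ is arbitrary and $\sigma\to\infty$, (26) follows.

*Step 4: the choice of $h$ and proof of (18).* Define

$$\varrho(\zeta):=\frac{2\nu^2T}{\pi}\Big(\cosh\zeta-\frac{\zeta}{\sinh\zeta}\Big),\qquad \Theta(\zeta):=\frac{2\nu^2T^2}{\pi}\Big(\zeta+\frac{\coth\zeta}{2}-\frac{\zeta}{2\sinh^2\zeta}\Big). \tag{27}$$

Both functions are analytic for $|\operatorname{Im}\zeta|<\pi$. The first is even and increases from $0$ to $\infty$ on $[0,\infty)$. The second is odd. For $\zeta=y+i\pi/2$ we have $\sinh\zeta=i\cosh y$ and $\cosh\zeta=i\sinh y$, and therefore

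$$\operatorname{Re}\varrho=-\frac{\nu^2T}{\cosh y},\qquad \operatorname{Im}\Theta=\nu^2T^2+\frac{(\operatorname{Re}\varrho)^2}{2\nu^2}. \tag{28}$$

On this line the decay of $e^{i\Theta}$ cancels the growth in (26).

Let $\zeta(x)$ be the solution of $\varrho(\zeta)=\rho(x)$ that has the sign of $x$. Fix $x_1\in(0,b)$ and an integer $L\ge\alpha+2$. Put

$$w(y):=y^Le^{-Ly/\rho(x_1)},\qquad c_T:=\big(4\nu^2T/(3\pi)\big)^{1/2}.$$

Choose $\epsilon'>0$ so that $-\epsilon'\operatorname{Re}\zeta^6\le\epsilon$ on the line $\operatorname{Im}\zeta=\pi/2$. For a constant $\zeta_0\ge1$, set

$$h(x):=c_T\,r^{2a}(x)\,w(\rho(x))\,e^{-\epsilon'T^2\zeta^6(x)}\cos\Theta(\zeta(x))\,\zeta'(x)\,\mathbf 1\{|\zeta(x)|\le\zeta_0\}. \tag{29}$$

By parity,

$$\int h(x)U(r(x))dx=c_T\int_{-\zeta_0}^{\zeta_0}e^{i\Theta(\zeta)-\epsilon'T^2\zeta^6}\,w(\varrho(\zeta))\;\mathcal U\big(\sqrt m+\varrho(\zeta)\big)\,d\zeta.$$

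Move the path to the other three sides of the rectangle $|\operatorname{Re}\zeta|\le\zeta_0$, $0\le\operatorname{Im}\zeta\le\pi/2$. There $|\varrho|=O(T)$ and $|w(\varrho)|\le e^{O(T)}$. On the top side, (26) and (28) bound the norm of the integrand by

$$\sigma^{-2}\exp\{-(\nu^2-\epsilon)T^2+o(T^2)\}.$$

On the vertical sides, $\operatorname{Im}\Theta\ge-CT^2$ and $(\operatorname{Re}\varrho)_-\le CT$, with $C$ independent of $\zeta_0$. On those sides $\operatorname{Re}\zeta^6\to\infty$ as $\zeta_0\to\infty$, so the same bound holds once $\zeta_0$ is a large enough constant. With (25), this proves (18).

*Step 5: boundedness of $g$ and proof of (19).* Near zero, $\varrho=c_T^2(\zeta^2+O(\zeta^4))$ and $\Theta=\kappa c_T(\zeta+O(\zeta^3))$. The odd function $\operatorname{sgn}(\zeta)\sqrt{\varrho(\zeta)}/c_T$ does not depend on $T$. It is real analytic, its derivative is bounded away from zero, and it maps $\zeta(x)$ to $\tau(x)/c_T$. Hence $c_T\zeta'\le C\tau'$. It follows that $|h(x)/x|\le C/(1+x^2)$, and so $\|g\|_\infty\le C$ by (24).

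The same expansions show that on $[-b_0,b_0]$, for large $T$,

$$h=w(\rho)A_T\cos(\kappa\tau_T),$$

where $A_T\to r^{2a}\tau'$ and $\tau_T\to\tau$ uniformly with all derivatives. Put $A:=w(\rho)r^{2a}\tau'\,(x/\tau')^\gamma$ for $x>0$. We claim that for $0\le k\le\alpha$,

$$\kappa^{\gamma-k}g^{(k)}(x)-A(x)[\tau'(x)]^k\cos\big(\kappa\tau_T(x)+(k-\gamma)\pi/2\big)\to0 \tag{30}$$

pointwise and boundedly on $(0,b_0]$. This is clear for $\gamma=0$.

For $\gamma>0$ we use the standard endpoint argument for Fourier integrals [7]. Let $y=x^2/2$. Put $H(y):=x^{-1}w(\rho)A_Te^{i\kappa\tau_T}$ for $y>0$, and $H(y):=0$ for $y\le0$. By (24), $g(x)/x$ is the real part of the convolution of $H$ with $u^{\gamma-1}e^{-c_0u}/\Gamma(\gamma)$.

We have $H^{(k)}=(i\kappa)^kH_ke^{i\kappa\tau_T}$, where $H_k\to x^{-1}w(\rho)r^{2a}\tau'\,(\tau'/x)^k$. Because $L\ge\alpha+2$, both $H_k$ and $xH_k/\tau_T'$ are Lipschitz in $y\le b_0^2/2$, uniformly in $T$. Split the convolution of $H_ke^{i\kappa\tau_T}$ at $u=R/\kappa$. One integration by parts bounds the outer part by $C(\kappa^{-\gamma}R^{\gamma-1}+\kappa^{-1})$. For fixed $R$ the inner part is $O(\kappa^{-\gamma})$ uniformly, and for fixed $x>0$ it equals

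$$\frac{\kappa^{-\gamma}}{\Gamma(\gamma)}\,e^{i\kappa\tau_T(x)}\Big[H_k(y)\int_0^Ru^{\gamma-1}e^{-iu\tau'(x)/x}du+o(1)\Big].$$

As $R\to\infty$, the last integral tends to $\Gamma(\gamma)(i\tau'/x)^{-\gamma}$. The chain rule now gives (30). Also $g^{(k)}(0+)=0$ for $k\le\alpha$, so $g\in C^\alpha[-b_0,b_0]$.

By (30) and the Riemann–Lebesgue lemma, $I_T\asymp\kappa^{2(\alpha-\gamma)}\to\infty$, $\kappa^\gamma\bar g\to0$, and

$$\frac{\kappa^{2\alpha}}{I_T}\int_{-b}^b(g-\bar g)^2dx\to\frac{\int_0^bA^2dx}{\int_0^{b_0}A^2[\tau']^{2\alpha}dx}.$$

As $L\to\infty$, the weight $A^2$ concentrates at $x_1$, and the ratio tends to $[\tau'(x_1)]^{-2\alpha}$. Fixing $x_1$ close to $b$ and then $L$ large gives (19). Theorem 1 is proved.

**Proof of Theorem 2.** *Step 1: reduction to an approximation problem.* This step is valid for any design (6) with $\mathbb EV^2<\infty$. Let $\vartheta$ be a smooth even function with $0\le\vartheta\le1$, equal to one on $[-b,b]$ and with compact support in $(-b_1,b_1)$. Put

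$$u_s:=\vartheta\varphi_s-\vartheta\,\frac{\int\vartheta\varphi_s}{\int\vartheta},\qquad \theta_{js}:=\int g_ju_s\,dx.$$

The $\theta_{js}$ are the Fourier coefficients of $\vartheta\,(g_j-\int\vartheta g_j/\int\vartheta)$, and on $[-b,b]$ this function differs from $g_j$ by a constant.

Let $Q_j:=\int_{-b_0}^{b_0}[g_j^{(\alpha)}]^2dx$. The $\alpha$th derivative of the above function is $\vartheta g_j^{(\alpha)}$ plus a compactly supported term whose $H^1$ norm is at most $C(Q_j^{1/2}+\|g_j\|_\infty)$. Hence

$$\Big[\sum_{\omega_s>J}\theta_{js}^2\Big]^{1/2}\le J^{-\alpha}\big[Q_j^{1/2}+CJ^{-1}(Q_j^{1/2}+\|g_j\|_\infty)\big]. \tag{31}$$

For $k=1,2$ and $t>0$ define

$$\Lambda_{k,t}(x):=(-1)^k\,\mathbb E\big\{V^ke^{-t^2V/2}\phi_V^{(k)}(x)\big\}. \tag{32}$$

Note that $-v\phi_v'=x\phi_v$ and $v^2\phi_v''=(x^2-v)\phi_v$.

Averaging over the errors turns $e^{\nu^2t^2/2}\cos(tZ_1)$ into $\cos(tX_1)$ and $S_{j1}$ into $X_j$. It turns $S_{j2}$ into $(X_j^2-V)-K^{-1}\sum_{l=2}^{K+1}(X_l^2-V)$. Given $V$, the variables $X_l$ and $X_l^2-V$ are centered and independent of the other coordinates, so each of them removes every term of (2) except $g_l$. Therefore, with $g_l=0$ for $l>p$,

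$$\mathbb E\big\{YS_{jk}e^{\nu^2t^2/2}\cos(tZ_1)\big\}=\int\Big[g_j-\frac{k-1}{K}\sum_{l=2}^{K+1}g_l\Big]\Lambda_{k,t}\,dx.$$

Suppose that for all $s$ with $\omega_s\le J$, where $J\ge1$,

$$\Big\|\sum_la_{sl}\Lambda_{k(s),t_l}-u_s\Big\|_{L_1}\le\delta\le1,\qquad \sum_l|a_{sl}|e^{\nu^2t_l^2/2}\le\bar\chi. \tag{33}$$

By (3), the statistic (10) then satisfies

$$|\text{mean}-\theta_{js}|\le C(\delta+K^{-1}),\qquad \text{variance}\le C\bar\chi^2(j+K)^{4\beta}. \tag{34}$$

Centering on $[-b,b]$ does not increase the error. So Parseval's identity and (31) give

$$\sup_{\mathcal G_p}\mathbb E\int_{-b}^b(\hat g_j-g_j)^2dx\le QJ^{-2\alpha}(1+C/J)+CJ\big[(\delta+K^{-1})^2+n^{-1}\bar\chi^2(j+K)^{4\beta}\big]. \tag{35}$$

Now consider the Student design and fix a small $\epsilon>0$. We write $O(T^{-\infty})$ for a quantity that is $O(T^{-L})$ for every $L$, uniformly in $s$, and similarly with other variables in place of $T$. Steps 2–4 establish (33) with

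$$J=(1-2\epsilon)\kappa\tau'(b_1),\qquad \delta=O(T^{-\infty}),\qquad \bar\chi=e^{\nu^2T^2+CT}. \tag{36}$$

Take $2\nu^2T^2=(1-\epsilon)\ln N$ and $K=\lceil e^T\rceil$. Then $n^{-1}\bar\chi^2(j+K)^{4\beta}\le N^{-\epsilon}e^{CT}$, so the last term of (35) is $O(T^{-\infty})$. By (15), a small $\epsilon$ and $b_1$ close to $b$ give (11).

*Step 2: reduction to exponentials.* We use Weyl fractional integrals [15] in the variable $x^2/2$. For an even Schwartz function $F$ and $\gamma>0$, let

$$W^\gamma F(x):=\frac1{\Gamma(\gamma)}\int_0^\infty F(\sqrt{x^2+2u})\,u^{\gamma-1}du,\qquad W^{-\gamma}:=W^{L-\gamma}\Big(-\frac1x\frac{d}{dx}\Big)^{L},$$

where $L>\gamma$ is an integer. These operators are continuous on the space of even Schwartz functions, and $W^{\pm\gamma}F(x)$ depends only on the values of $F$ outside $(-|x|,|x|)$. They multiply $e^{-x^2/(2v)}$ by $v^{\pm\gamma}$. Such Gaussians span a dense subspace, so $W^{-\gamma}W^\gamma$ is the identity, and Fourier transforms satisfy $\widehat{W^\gamma F}=W^{-\gamma}\hat F$.

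Fix $s$ with $\omega_s\le J$, and now let $k=k(s)$ and $\gamma:=m/2+1-k$. The formula

$$\int_0^\infty v^{-1/2}e^{-t^2v/2-r^2/(2v)}dv=\sqrt{2\pi}\,t^{-1}e^{-tr}$$

and (16) show that

$$\Lambda_{k,t}=(-1)^kCt^{-1}\big(W^{-\gamma}e^{-tr}\big)^{(k)}. \tag{37}$$

The function $u_s$ is odd if $k=1$, and even with zero integral if $k=2$. Hence $u_s=U_s^{(k)}$, where $U_s$ is even, smooth, uniformly bounded, and supported in a fixed compact subinterval of $(-b_1,b_1)$. Then $F:=W^\gamma U_s$ has the same properties.

Call a function *negligible* if each of its Schwartz seminorms is $O(T^{-\infty})$. By (37), it is enough to find $O(T^3)$ nodes $t_l\in[1,T]$ such that

$$F=\sum_lc_le^{-t_l\rho}+\text{negligible},\qquad |c_l|\le CTe^{\nu^2(T^2-t_l^2/2)}. \tag{38}$$

We first locate the frequencies of $F$. The transform $\hat u_s(\xi)$ is a bounded combination of $\hat\vartheta(\xi\pm\omega_s)$ and $\hat\vartheta(\xi)$. So $\hat U_s$ and all its derivatives are $O(|\xi|^{-\infty})$ for $|\xi|\ge(1+\epsilon)J$. The same bound follows for $\hat F=W^{-\gamma}\hat U_s$.

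Define an even function $G$ by $F(x)=e^{-\rho(x)}G(\tau(x))$. Let $\vartheta_1$ be a fixed smooth function, supported in $[-b_1,b_1]$ and equal to one on the support of $F$. Then

$$\hat G(\omega)=\frac1{2\pi}\int\hat F(\xi)\int\vartheta_1(x)e^{\rho(x)}\tau'(x)\,e^{i(\xi x-\omega\tau(x))}dx\,d\xi.$$

Let $|\omega|\ge\Omega:=(1+2\epsilon)J/\tau'(b_1)=(1-4\epsilon^2)\kappa$. If $|\xi|\le|\omega|\tau'(b_1)(1+\epsilon)/(1+2\epsilon)$, the derivative of the phase is at least $c|\omega|$ in modulus. The inner integral is then $O(|\omega|^{-\infty})$ by integration by parts. The remaining $\xi$ contribute $O(|\omega|^{-\infty})$ by the decay of $\hat F$. Consequently $|\hat G|\le C$ and

$$F=\frac1\pi\int_0^\Omega\hat G(\omega)\,e^{-\rho}\cos(\omega\tau)\,d\omega+\text{negligible}. \tag{39}$$

*Step 3: the nodes.* The nodes discretize a Green equilibrium measure with an external field. This is a standard tool of weighted potential theory [14], and here everything is explicit. For $0<u<T$ let

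$$\mu(u):=\frac{4\nu^2}{\pi^2u}\int_u^T\frac{y^2\,dy}{\sqrt{y^2-u^2}}.$$

We need the identity

$$\int_0^{\pi/2}\ln\Big|\frac{1+x\sin\theta}{1-x\sin\theta}\Big|\frac{d\theta}{\sin\theta}=\pi\arcsin\min(x,1),\qquad x>0.$$

To verify it, drop the modulus and take $x$ in the upper half-plane. The derivative in $x$ is then $\pi(1-x^2)^{-1/2}$, and it remains to take real parts of the boundary values.

By Fubini's theorem and the substitution $u=y\sin\theta$, for $0<t\le T$,

$$\int_0^T\ln\Big|\frac{t+u}{t-u}\Big|\mu(u)du=\frac{4\nu^2}\pi\int_0^Ty\arcsin\min(y/t,1)\,dy=\nu^2\Big(T^2-\frac{t^2}2\Big). \tag{40}$$

In the same way $\int_0^Tu\mu(u)du=2\nu^2T^3/(3\pi)=\kappa^2/8$.

Define $t_l$ by $\int_{t_l}^T\mu=l$ for $l=1,2,\ldots$, and keep the nodes with $t_l\ge1$. Set

$$\Sigma:=\sum_lt_l,\qquad B(\lambda):=\prod_l\frac{\lambda-t_l}{\lambda+t_l}.$$

Then

$$\Sigma=\kappa^2/8+O(T^2),\qquad |B'(t_l)|^{-1}\le2Te^{\nu^2(T^2-t_l^2/2)}. \tag{41}$$

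The first relation follows by comparing the sum with $\int u\mu(u)du$, because $\int_0^1u\mu(u)du=O(T^2)$. In particular, there are $O(T^3)$ nodes.

For the second, write $|B'(t_l)|^{-1}=2t_l\prod_{l'\ne l}|(t_l+t_{l'})/(t_l-t_{l'})|$. The kernel in (40) with $t=t_l$ is positive and increases as $u$ approaches $t_l$ from either side. So the logarithm of the factor with index $l'$ is at most the $\mu$-integral of the kernel between $t_{l'}$ and its neighbor toward $t_l$. These intervals do not overlap, and (40) applies.

*Step 4: proof of (38).* Let

$$\Phi(q):=1+2q\int_0^1e^{q(1-u^2)}du=\sum_{l\ge0}\frac{l!\,(4q)^l}{(2l)!}.$$

For a constant $A>2$, let $\mathcal C$ be the boundary of $\{\operatorname{Re}\lambda>1/2,\ |\lambda|<AT\}$. Computing the residue at $\lambda=1$ and using $\tau^2=\rho$, we get

$$e^{-\rho}\cos(\omega\tau)=\frac1{2\pi i}\oint_{\mathcal C}e^{-\lambda\rho}\,\frac{\Phi(q)}{\lambda-1}\,d\lambda,\qquad q:=\frac{\omega^2}{4(\lambda-1)}. \tag{42}$$

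Note that $|(\lambda-t)/(\lambda+t)|^2=1-4t\operatorname{Re}\lambda/|\lambda+t|^2$, and that $\operatorname{Re}q\le0$ on the vertical side of $\mathcal C$. Hence, for $\lambda\in\mathcal C$ and $0\le\omega\le\Omega$,

$$|B(\lambda)|\le\exp\Big\{-\frac{2\Sigma\operatorname{Re}\lambda}{(A+1)^2T^2}\Big\},\qquad |\Phi(q)|\le CT^3\exp\Big\{\frac{\Omega^2\operatorname{Re}\lambda}{4(A-1)^2T^2}\Big\}.$$

Choose $A$ so that $(1-4\epsilon^2)(A+1)<A-1$. By (41),

$$|B(\lambda)\Phi(q)|\le Ce^{-cT},\qquad \lambda\in\mathcal C. \tag{43}$$

Next we use a contour formula familiar from Müntz approximation [3]. Let $\mathcal C'$ be the boundary of $\{\operatorname{Re}z>T^{-3},\ |z|<T^3\}$. For $\lambda\in\mathcal C$, the residue theorem gives

$$e^{-\lambda\rho}=\sum_l\frac{B(\lambda)\,e^{-t_l\rho}}{B'(t_l)(\lambda-t_l)}+\frac{B(\lambda)}{2\pi i}\oint_{\mathcal C'}\frac{e^{-z\rho}\,dz}{B(z)(z-\lambda)}. \tag{44}$$

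On $\mathcal C'$,

$$|B(z)|^{-2}=\prod_l\Big(1+\frac{4t_l\operatorname{Re}z}{|z-t_l|^2}\Big)\le e^{16\Sigma/T^3}\le C.$$

So each Schwartz seminorm of the last integral in (44), as a function of $x$, is at most a power of $T$.

Substitute (44) into (42), and the result into (39). By (43), the contribution of the integral over $\mathcal C'$ is negligible. Since $|\lambda-t_l|\ge1/2$ on $\mathcal C$, (43) also shows that the coefficient of $e^{-t_l\rho}$ is at most $C|B'(t_l)|^{-1}$ in modulus. Taking real parts and using (41), we obtain (38). Theorem 2 is proved.

**Proof of Theorem 3.** Let $g(x):=\cos(\pi x/b)$ and $\Delta^{(j)}:=g(X_j)-g(X_{j-1})$. We first show that

$$D(\Delta^{(j)})\le Cj^{-4\beta}. \tag{45}$$

Conditioning on $F$ in addition to $\mathbf Z$ can only increase (17). Given $F$, the two terms of $\Delta^{(j)}$ are independent and have the same mean $\bar g:=\int g\,dF$. So it suffices to bound the conditional variance of $\mathbb E\{g(X_j)|F,Z_j\}$.

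Introduce the symmetric probability laws $dF_\pm:=[1\pm(g-\bar g)/2]\,dF\le2\,dF$ and the densities $f_\pm:=F_\pm*\phi_{\sigma_j^2}$. The conditional variance equals

$$\int\frac{2(f_+-f_-)^2}{f_++f_-}\le4\int\big(f_+^{1/2}-f_-^{1/2}\big)^2.$$

The squared Hellinger distance is convex, and it is bounded both by $2$ and by the chi-squared divergence. Hence (21) with $u=0$ gives

$$\int\big(f_\pm^{1/2}-\phi_{\sigma_j^2}^{1/2}\big)^2\le\int\min\{2,\cosh(x^2/\sigma_j^2)-1\}\,dF_\pm\le C\sigma_j^{-4}\int x^4dF.$$

The triangle inequality and averaging over $F$ yield (45).

Use the binary responses from Step 1 of the proof of Theorem 1. The hypotheses $\pm\theta\Delta^{(j)}$, with $\theta^2=c\min(1,j^{4\beta}/n)$ and small $c$, belong to $\mathcal G_p$. By (45), the laws of the two samples are within total variation distance $1/2$. This gives the first bound in (12), and also the second for $p<8$.

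For $p\ge8$, take the zero regression together with the regressions $\theta\Delta^{(2l)}$, $p/4<l\le p/2$, where $\theta^2=c\min(1,n^{-1}p^{4\beta}\ln p)$. Their pairwise squared distances in the loss of $R_n^*(p)$ are at least $2b\theta^2$. By (45), the Kullback–Leibler divergence of each sample law from the null one is at most $Cc\ln p$. For small $c$, Fano's method [16, Theorem 2.5] gives the second bound. Theorem 3 is proved.

**Proof of Theorem 4.** The conditions $p^{4\beta}\ln p=o(n)$ and $p^{4\beta}\ln n=o(n)$ are equivalent. So necessity in (13) follows from Theorem 3.

For sufficiency, we show that $u_s$ lies in the closed span in $L_1$ of $\{\Lambda_{k,t}:t>0\}$, where $k=k(s)$. Suppose that a bounded $g$ is orthogonal to all these functions. By (32) and uniqueness of Laplace transforms, $\int g\phi_v^{(k)}dx=0$ for all $v>0$ in the support of $V$. The integral is analytic in $v$, so it vanishes for all $v>0$.

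If $k=1$, the same uniqueness theorem shows that the odd part of $g$ is zero. If $k=2$, the identity $\phi_v''=2\partial_v\phi_v$ shows that $\int g\phi_v\,dx$ is constant, and so the even part of $g$ is constant. In both cases $\int gu_s\,dx=0$, and the Hahn–Banach theorem proves the assertion.

Thus, for any fixed $J$ and $\delta$, (33) holds with a constant $\bar\chi$. In (35), let first $n\to\infty$, then $\delta\to0$ and $K\to\infty$, and finally $J\to\infty$. This gives $R_n(j,p)\to0$ when $j^{4\beta}=o(n)$. For $j=1$, here and below, interchange the first two coordinates. This replaces $\nu$ by $\sigma_2$ in the construction of $\chi_s$.

To estimate all components together, we combine medians of means (see [12]) with thresholding. We may assume $pJ\le n$. Split the sample into $\lceil C\ln n\rceil$ equal blocks and take the median of the block means of (10). By (34) and the Chebyshev and Hoeffding inequalities, with probability at least $1-n^{-2}$ all these estimates are within

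$$\delta_*:=C\big[\delta+K^{-1}+\bar\chi\,(p+K)^{2\beta}(n^{-1}\ln n)^{1/2}\big]$$

of the corresponding $\theta_{js}$.

Replace by zero each estimate whose modulus is at most $2\delta_*$, and truncate the others at a known constant bound for $|\theta_{js}|$. On the above event each error is at most $3\min(|\theta_{js}|,\delta_*)$. By (3), $\sum_j|\theta_{js}|\le C$ for each $s$, so the squared errors sum to at most $CJ\delta_*$. Summing the squares of (31) over $j$, we get

$$R_n^*(p)\le C\big[J^{-2\alpha}+J\delta_*+n^{-1}\big]. \tag{46}$$

Taking limits in the same order as before gives $R_n^*(p)\to0$ when $p^{4\beta}\ln n=o(n)$.

Finally, consider the Student design with $p\le n^\lambda$. Use (36) with $T=c[\ln n]^{1/2}$ for a small $c$, and $K=\lceil e^T\rceil$. Then $\delta_*=O(T^{-\infty})$ and $J\asymp[\ln n]^{3/4}$, so (46) gives $R_n^*(p)\le C[\ln n]^{-3\alpha/2}$. The matching lower bound follows from $R_n^*(p)\ge R_n(p,p)$ and Theorem 1. Theorem 4 is proved.

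## 5. CONCLUSIONS

The marginal laws and the covariance of the Fourier coefficients do not determine how ill-posed functional additive regression is. With independent Student coefficients, only $o([\ln n]^{1/(2\beta)})$ components can be estimated. With a Student process that has the same marginals and covariance, $o([n/\ln n]^{1/(4\beta)})$ components can be estimated together, and no symmetric design with a finite fourth moment allows more. For components of growing index, the index enters the sharp risk only through the effective sample size $n/j^{4\beta}$.

The results assume a known design and smoothness in a neighborhood of the estimation interval. The lower bounds use binary responses, so they do not cover a model restricted to normal regression errors. For a fixed index $j\ge2$ only the upper bound (11) has been proved. The sharp constant in that case remains open, as does the risk when the law of $V$ is unknown.
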